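# Address Splitting in the NFT Repurchase Game: The Optimal Attack and Its Worst-Case Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ABSNFT repurchase mechanism, the majority holder of a securitized NFT trades with each minority address at the midpoint of their bids. We ask what happens when one party controls all $m$ minority units, can spread them over many addresses, and knows only the distribution of the majority holder's value. For real-valued bids, any bounded distribution, and ties broken in this party's favor, we find the optimal attack exactly. The attack improves the worst-case efficiency of the mechanism. With a single minority holder using one address, the tight guarantee is a fraction $0.5643\ldots$ of the optimal one-round gains from trade. If he splits optimally, the guarantee is strictly higher for every $m\ge3$, and it converges to $1-2/(1+\sqrt5\,e^{\arctan 2})=0.7424\ldots$ as $m$ grows. Among continuous monotone rules that price each trade between its two bids, only pay-as-bid prevents splitting.

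## 1 Introduction

Securitization divides a Non-Fungible Token (NFT) into fungible units, and a repurchase mechanism lets someone collect them again. In the ABSNFT scheme of Chen, Cheng, Deng, Huang and Rong [4], the minority holders post bids and the majority holder answers with a single bid. She then trades with each of them at the average of the two bids, and the higher bidder buys. Chen et al. solve this game for one minority holder, with and without complete information. For several minority holders with complete information, they give an equilibrium from which no minority coalition wants to deviate.

A smart contract, however, cannot tell who is behind an address, and units move freely until a repurchase starts. A lone minority holder therefore decides for himself whether the two-player or the multi-player game is played. If he knows the majority holder's value, he gains nothing from this choice. Otherwise he may gain a lot: in Example 1, a second address multiplies his utility by seven. So we ask:

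*How should a minority holder spread his units and bids over addresses, and what does this do to efficiency?*

### 1.1 Main Contributions

We study one round in which a single decision maker, the leader, controls all $m$ minority units. Bids are real, the prior is bounded but otherwise arbitrary, and the majority holder breaks ties in the leader's favor.

- Firstly, we solve the leader's problem (Theorem 1). Let $\Phi(u)$ be his optimal gain as the proposer of a Texas shootout in which he owns the share $u$. His optimal utility is $2\sum_{i=1}^m\Phi(\alpha_i)$, where the explicit numbers $\alpha_i$ depend only on $m$. Per unit, one address earns $2\Phi(\frac12)$, and splitting earns $2\int_0^1\Phi$ in the limit. The theorem gives optimal bids, and it also covers a cartel of all minority holders with different values.

- Secondly, for a single holder we bound the worst-case fraction $R_m$ of the optimal one-round gains from trade that is realized (Theorems 2 and 3):
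$$R_1=0.5643\ldots,\qquad R_m\ge1-\Big(1+\frac2m\Big)\rho,\qquad \lim_{m\to\infty}R_m=1-\rho,$$
where
$$\rho=\frac{2}{1+\sqrt5\,e^{\arctan2}}=0.2575\ldots$$

- Thirdly, we consider all continuous rules that price each trade between its two bids and are nondecreasing in the majority's bid. Only pay-as-bid makes splitting useless (Theorem 4), and its guarantee is $R_1$.

We also bound the change in the single holder's utility when the integer bids and the discount of [4] are restored (Theorem 5).

### 1.2 Related Works

The closest work is [4], whose Bayesian analysis treats one address. That game is in effect the Texas shootout, in which one partner names a price and the other chooses whether to buy or sell. McAfee [11] analyzed it in the partnership model of Cramton, Gibbons and Klemperer [5], and the function $\Phi$ comes from his proposer's problem. Danino, Koren and Madmon [6] design a different, strategyproof procedure for many owners.

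The study of false-name bids goes back to Yokoo, Sakurai and Matsubara [16]. Pan et al. [13] characterize Sybil-proof truthful auctions. Bidding differently on different units is familiar from divisible-good auctions [1, 15]. In our game the direction of each trade is endogenous, and the cutoff is set by a strategic counterparty who has seen all bids.

Blumrosen and Dobzinski [2] approximate welfare in partnership dissolution. Gains from trade are a stricter benchmark. For bilateral trade, Deng et al. [7] and Fei [8] give constant guarantees for offering mechanisms, and Liu et al. [10] show that the best mechanism guarantees exactly one half. Those constants are not comparable with ours, because here either party may buy. We know of no earlier solution of the splitting problem or bound on its efficiency.

Our proofs borrow three standard tools: convexification as in Myerson [12], monotone comparative statics [14], and the price-discount argument usually credited to Nisan (see [3]).

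Section 2 defines the game, Section 3 solves it, and Section 4 studies efficiency. Section 5 treats other price rules and integer bids.

## 2 NFT Repurchase with Address Splitting

### 2.1 Basic Setting

Participant $N_0$ holds more than half of the units and values each at $v$. The other $m$ units sit at minority addresses.

**Mechanism 1 (from [4]).** Each minority address posts a bid $p_i\in\{0,1,\dots\}$, and then $N_0$ posts $p_0\in\{0,1,\dots\}$. Suppose address $i$ holds $m_i$ units.

- If $p_0\ge p_i$, then $N_0$ buys these units for $(p_0+p_i)/2$ each.
- If $p_0<p_i$, the address buys $m_i$ further units from $N_0$ for $(p_0+p_i)/2$ each. She receives this price less a discount of $\frac12$.

**Example 1.** Let $v$ be $1$ or $9$ with equal probability, and let the minority holder have two units of value $5$. A common bid in $\{2,\dots,9\}$ earns him $\frac12$ in expectation, and any other common bid loses money. Now let him bid $2$ and $8$ from two addresses. Then $N_0$ gets $\frac52$ from any $p_0\in\{2,\dots,7\}$. Her best bid is $8$ when $v=9$, which gives her $5$, and it is $1$ when $v=1$, which gives her $3$. The holder earns $3$ and $4$ respectively, so he expects $\frac72$.

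### 2.2 The Splitting Game

An address with several units acts like several one-unit addresses with equal bids. We therefore use the following game.

- In **Stage I**, the leader posts one bid for each of the $m$ units. He knows the distribution $G$ of $v$, which has bounded support.
- In **Stage II**, $N_0$ sees the bids and chooses $p_0$.

The owner of unit $i$ has value $c_i$, where $c_1\le\dots\le c_m$. He gains the price minus $c_i$ if he sells, and $c_i$ minus the price if he buys. The leader maximizes the expected sum of these gains. We call him a *single holder* if all $c_i$ equal $c$. Otherwise he represents a cartel.

Except in Section 5.2, we work in the limit of a small currency unit. Values and bids are real numbers, and there is no discount. When a unit's bid equals $p_0$, $N_0$ chooses the direction of that trade. An *equilibrium* is a bid vector together with a possibly randomized best response, chosen to maximize the leader's expected utility.

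### 2.3 The Shootout Function

Let $Q$ be the quantile function of $G$, and let
$$\Gamma=\{(w,g):\ \Pr[v<w]\le g\le\Pr[v\le w]\}.$$
This set is closed and totally ordered coordinatewise, and it contains $(Q(x),x)$ for $0<x<1$. For $u\in[0,1]$ define
$$\Phi_c(u)=\max_{(w,g)\in\Gamma}(w-c)(u-g).\tag{1}$$
The product is the gain of a partner with share $u$ and value $c$ who names the price $w$, buys the rest with probability $g$, and otherwise sells his share. We call a maximizer *optimal at $u$*.

Taking $w=c$ shows that $\Phi_c\ge0$. Let $I$ be a compact interval containing $c$ and the support of $G$. For $w\notin I$ the product is nonpositive, and it is negative if $0<u<1$. Hence the maximum is attained, and $\Phi_c$ is convex and continuous.

## 3 Stackelberg Equilibrium of the Splitting Game

### 3.1 The Response of $N_0$ in Stage II

Sort the bids as $p_1\le\dots\le p_m$. If $N_0$ buys $j$ units, she sells $m-j$, so her net purchase is $q_j=2j-m$. Write $q^+=\max(q,0)$ and $q^-=\max(-q,0)$. Terms with a zero coefficient are omitted below.

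**Lemma 1.** *In a best response, $N_0$ buys a number $J$ of units that maximizes $q_jv-t_j$ over $0\le j\le m$, and her net payment is $t_J$, where*
$$t_j=\frac12\Big(q_j^+p_j-q_j^-p_{j+1}+\sum_{1\le i\le j}p_i-\sum_{i>j}p_i\Big).\tag{2}$$

*Proof.* To buy $j$ units she needs $p_0\ge p_j$ if $j\ge1$, and $p_0\le p_{j+1}$ if $j<m$. She pays $\frac12(q_jp_0+\sum_{1\le i\le j}p_i-\sum_{i>j}p_i)$. This is smallest at $p_0=p_j$ when $q_j\ge0$, and at $p_0=p_{j+1}$ when $q_j<0$. ∎

So the bids define a tariff $t_0,\dots,t_m$. The next two lemmas describe which tariffs the leader can create. Define the *nodes*
$$\alpha_i=\begin{cases} i/(m+2)&\text{if }2i<m+1,\\ 1/2&\text{if }2i=m+1,\\ (i+1)/(m+2)&\text{if }2i>m+1,\end{cases}\qquad i=1,\dots,m.$$
They are symmetric about $\frac12$. Put $\alpha_0=0$, $\alpha_{m+1}=1$ and $\lambda_j=\alpha_{j+1}-\alpha_j$. Then $\lambda_j\ge1/(m+2)$ and $\sum_{j=0}^m\lambda_j=1$.

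**Lemma 2.** *Every bid vector satisfies $\sum_{j=0}^m\lambda_jt_j=0$.*

*Proof.* Since $\sum_{j<i}\lambda_j=\alpha_i$, the coefficient of $p_i$ in $2\sum_j\lambda_jt_j$ is
$$\lambda_iq_i^+-\lambda_{i-1}q_{i-1}^-+1-2\alpha_i.$$
It vanishes in each of the three cases:

- If $2i>m+1$, then $q_{i-1}\ge0$, $\lambda_i=1/(m+2)$ and $2\alpha_i-1=q_i/(m+2)$.
- If $2i<m+1$, then $q_i\le0$, $\lambda_{i-1}=1/(m+2)$ and $1-2\alpha_i=q_{i-1}^-/(m+2)$.
- If $2i=m+1$, then $q_i^+=q_{i-1}^-=1$, $\lambda_i=\lambda_{i-1}$ and $\alpha_i=\frac12$. ∎

For convex tariffs, this identity is the only restriction.

**Lemma 3.** *Given $w_1\le\dots\le w_m$, define bids from the middle outward by*
$$p_i=\begin{cases} w_i&\text{if }q_{i-1}\le0\le q_i,\\[1mm] \dfrac{4w_i+q_{i-1}p_{i-1}}{4+q_{i-1}}&\text{if }q_{i-1}>0,\\[3mm] \dfrac{4w_i+|q_i|\,p_{i+1}}{4+|q_i|}&\text{if }q_i<0.\end{cases}\tag{3}$$
*Then $w_1\le p_1\le\dots\le p_m\le w_m$, and $t_i-t_{i-1}=2w_i$ for all $i$.*

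*Proof.* Induction gives $p_{i-1}\le p_i\le w_i$ above the middle and $w_i\le p_i\le p_{i+1}$ below it. So the bids are sorted. By (2) and $q_i-q_{i-1}=2$,
$$2(t_i-t_{i-1})=4p_i+q_{i-1}^+(p_i-p_{i-1})-q_i^-(p_{i+1}-p_i).$$
By (3), the right side equals $4w_i$. ∎

### 3.2 The Leader's Bids in Stage I

**Theorem 1.** *For every bounded prior, the leader's equilibrium utility in the splitting game is*
$$\sum_{i=1}^m\big[\,2\Phi_{c_i}(\alpha_i)+(2\alpha_i-1)c_i\,\big].\tag{4}$$

1. *It is attained by the bids (3), where $(w_i,g_i)$ is the largest maximizer of (1) for $(c,u)=(c_i,\alpha_i)$.*
2. *In every equilibrium there are maximizers $(w_i,g_i)$ for $(c_i,\alpha_i)$ such that*
$$\{v<w_i\}\subseteq\{J<i\}\subseteq\{v\le w_i\}\quad\text{and}\quad\Pr[J<i]=g_i.\tag{5}$$

*Proof.* Fix any bids and any best response. Let $\bar t$ be the greatest convex minorant of $t$ on $\{0,\dots,m\}$. Put $w_i=(\bar t_i-\bar t_{i-1})/2$ and $g_i=\Pr[J<i]$.

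By Lemma 1, the affine function $j\mapsto t_J+2v(j-J)$ lies below $t$, and hence below $\bar t$. It follows that $\bar t_J=t_J$, that $w_i\le v$ for $i\le J$, and that $w_i\ge v$ for $i>J$. So (5) holds and $(w_i,g_i)\in\Gamma$.

Lemma 2 gives $\sum_j\lambda_j\bar t_j\le0$. Using $\sum_{j\ge i}\lambda_j=1-\alpha_i$, we get
$$t_J\le\bar t_J-\sum_j\lambda_j\bar t_j=2\sum_iw_i\big(\alpha_i-\mathbf 1[J<i]\big).\tag{6}$$
The leader's utility is at most $t_J-\sum_{i\le J}c_i+\sum_{i>J}c_i$, with equality when he sells the units $1,\dots,J$. Its expectation is therefore at most
$$\sum_i\big[2w_i(\alpha_i-g_i)+(2g_i-1)c_i\big]=\sum_i\big[2(w_i-c_i)(\alpha_i-g_i)+(2\alpha_i-1)c_i\big].$$
This is at most (4), and equality requires every $(w_i,g_i)$ to be a maximizer. It remains to prove item 1.

For $(w,g)\le(w',g')$ in $\Gamma$, the objective in (1) changes by
$$(w'-w)u+(g'-g)c-(w'g'-wg),$$
which is nondecreasing in $c$ and $u$. Hence the largest maximizers $(w_i,g_i)$ are nondecreasing in $i$, and Lemma 3 applies. It gives a convex tariff with increments $2w_i$, so (6) is an equality.

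Write $v=Q(X)$ with $X$ uniform on $(0,1)$, randomizing at atoms. Let $N_0$ buy the units $1,\dots,J$, where $J=\#\{i:g_i<X\}$. Then $v\ge w_i$ for $i\le J$ and $v\le w_i$ for $i>J$, so this is a best response. Also $\Pr[J<i]=g_i$. Thus all the bounds above are equalities. ∎

For a single holder, write $\Phi=\Phi_c$. By the symmetry of the nodes, (4) becomes
$$V_m=2\sum_{i=1}^m\Phi(\alpha_i).$$
Keeping all $m$ units at one address earns $mV_1=2m\,\Phi(\frac12)$.

**Corollary 1.** *For a single holder,*
$$2\Phi(\tfrac12)\ \le\ \frac{V_m}{m}\ \le\ \lim_{k\to\infty}\frac{V_k}{k}=2\int_0^1\Phi(u)\,du\ \le\ \Phi(0)+\Phi(1).$$
*The first inequality is strict for all $m\ge2$ if $G$ is atomless, supported in $[a,b]$ and differentiable on $(a,b)$, and $a<c<b$.*

*Proof.* The limit is a limit of Riemann sums, and the last inequality follows from convexity. Repeating each bid and each trade $k$ times preserves best responses. So $V_{km}\ge kV_m$, which gives the middle inequality.

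Let $(w,g)$ be optimal at $\frac12$. Summing $\Phi(\alpha_i)\ge(w-c)(\alpha_i-g)$ gives the first inequality, with equality only if $(w,g)$ is optimal at every node. Under the extra assumptions we have $a<w<b$. The first-order condition $\alpha_i=G(w)+(w-c)G'(w)$ can then hold for at most one node. ∎

The corollary is an instance of the Hermite–Hadamard inequality. One address earns the midpoint rule, and unlimited splitting earns the integral. The trapezoid rule $\Phi(0)+\Phi(1)$ is the profit of a dealer who can post separate take-it-or-leave-it buying and selling prices. If $v$ is known, then $\Phi$ is affine and the three coincide.

**Example 2.** Let $v$ be uniform on $[0,1]$ and $c=\frac12$. Then $\Phi(u)=(u-\frac12)^2/4$. The utility per unit is $0$ with one address, $\frac1{32}$ with two equal addresses, and $\frac1{24}$ in the limit. The dealer earns $\frac18$.

**Remark.** Against the optimal bids, (6) shows that $N_0$ obtains $2\sum_i(v-w_i)(\alpha_i-\mathbf 1[v<w_i])$. This is twice the quantile loss [9] of a forecaster who announces $w_i$ as the $\alpha_i$-quantile of $v$. Midpoint pricing thus pays her according to a proper scoring rule.

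## 4 Efficiency of the Equilibrium

In this section the leader is a single holder. The *gains from trade* are the expected total utility $S=\mathbb E[q_J(v-c)]$. One round moves at most $m$ units in either direction, so the optimum is $S^*=m\,\mathbb E|v-c|$. Let $R_m$ be the infimum of $S/S^*$ over all bounded priors and values $c$ with $S^*>0$, and over all equilibria. A holder confined to one address has the guarantee $R_1$, whatever his stake.

By translation, assume $c=0$. Put $\gamma^-=\Pr[v<0]$, $\gamma^+=\Pr[v\le0]$ and
$$\ell(g)=\int_{\gamma^+}^gQ(x)\,dx.$$
The function $\ell$ vanishes on $[\gamma^-,\gamma^+]$ and increases away from this interval. We have $\mathbb Ev=\ell(1)-\ell(0)$ and $\mathbb E|v|=\ell(0)+\ell(1)$. By (5), $\mathbb E[v\,\mathbf 1[J<i]]=\ell(g_i)-\ell(0)$. Since $q_J=\sum_i(1-2\cdot\mathbf 1[J<i])$, it follows that
$$S=S^*-2\sum_{i=1}^m\ell(g_i).\tag{7}$$
We will also use the reflection $(v,w,g,u)\mapsto(-v,-w,1-g,1-u)$, which preserves the objective in (1) and the value of $\ell$.

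### 4.1 Analysis with One Address

**Theorem 2.** *Let $\sigma=0.2784\ldots$ solve $\sigma+1+\ln\sigma=0$. Then $R_1=\frac{1-\sigma}{1+\sigma}=0.5643\ldots$*

*Proof.* Let $(w,g)$ be optimal at $\frac12$. If $w=0$, then $\ell(g)=0$ and nothing is lost. By reflection, assume $w>0$. Then $\gamma^+\le g\le\frac12$.

Put $s=1-2g$. For $x<g$, optimality gives $Q(x)\le ws/(1-2x)$. Hence
$$B:=\ell(g)\le\frac w2\,s\ln\frac1s,\qquad A:=\ell(1)-\ell(g)\ge\frac w2(1+s),$$
where $s\ln(1/s)$ is read as $0$ at $s=0$. This concave function lies below its tangent at $\sigma$, which is $\sigma(1+s)$. Thus $B\le\sigma A$, and (7) gives
$$\frac S{S^*}\ge1-\frac{2B}{A+B}\ge\frac{1-\sigma}{1+\sigma}.$$

For tightness, let $Q(x)=1/(1-2x)$ for $x\le(1-\sigma)/2$, and $Q(x)=1/\sigma+\varepsilon$ for larger $x$. The unique optimal point has $g=(1-\sigma)/2$. Here $S^*=A+B$, and $B/A\to\sigma$ as $\varepsilon\downarrow0$. ∎

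### 4.2 Analysis with Many Addresses

A holder who splits acts as if he played shootouts at many different shares $u$. We show that no prior is very bad for all these shares together. For each $u\in(0,1)$, choose any point $(w(u),g(u))$ that is optimal at $u$.

**Lemma 4.** *Every point optimal at $u\in(\gamma^+,1)$ has $w>0$ and $\gamma^+\le g<u$, and both $w(u)$ and $g(u)$ are nondecreasing on this interval. Moreover, $\ell(g(u))$ is nonincreasing for $u\le\gamma^+$ and nondecreasing for $u\ge\gamma^+$.*

*Proof.* Let $u>\gamma^+$. A point $(Q(x),x)$ with $\gamma^+<x<u$ has a positive objective, and points with $w\le0$ do not. This gives the stated bounds.

Let $(w,g)$ and $(w',g')$ be optimal at $u<u'$ in $(\gamma^+,1)$. Adding the two optimality inequalities gives $(w'-w)(u'-u)\ge0$. If $w'>w$, then $g'\ge g$. If $w'=w$, optimality forces $g=g'=\Pr[v<w]$.

The range $u<\gamma^-$ follows by reflection. For $\gamma^-\le u\le\gamma^+$, no point has a positive objective. An optimal point then has $w=0$ or $g=u$, and in both cases $\ell(g)=0$. ∎

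The next inequality is the main step. Appendix A proves it.

**Lemma 5.** *For every bounded prior and every choice of optimal points,*
$$2\int_0^1\ell(g(u))\,du\le\rho\,\mathbb E|v|.$$
*Equality holds for a bounded prior with $v\ge1$ for which $g(u)$ is unique and continuous.*

**Theorem 3.** *For every $m$ we have $R_m\ge1-(1+\frac2m)\rho$. In particular, $R_m>R_1$ for $m\ge3$. Moreover, $\lim_{m\to\infty}R_m=1-\rho=0.7424\ldots$*

*Proof.* Fix an equilibrium. By Theorem 1, we can choose the optimal points so that $g(\alpha_i)=g_i$. Attach to each node an adjacent open interval of length $1/(m+2)$, on its left if $\alpha_i\le\gamma^+$ and on its right otherwise. These intervals are disjoint subsets of $(0,1)$, because every $\lambda_j\ge1/(m+2)$. By Lemma 4, $\ell(g(u))\ge\ell(g_i)$ on the $i$-th interval. Lemma 5 then gives
$$2\sum_i\ell(g_i)\le2(m+2)\int_0^1\ell(g(u))\,du\le\frac{m+2}{m}\,\rho\,S^*.$$
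With (7), this proves the bound. For $m\ge3$ the bound is at least $1-\frac53\rho>0.57>R_1$.

For the extremal prior of Lemma 5, $\frac1m\sum_i\ell(g(\alpha_i))$ tends to $\int_0^1\ell(g(u))\,du$. So $S/S^*\to1-\rho$ for this prior, which gives the limit. ∎

The improvement concerns the worst case, and splitting can hurt on a given prior. In Example 2, one address is fully efficient, while unlimited splitting gives $S/S^*=\frac{11}{12}$.

## 5 Discussion

### 5.1 A Pricing Solution to Address Splitting

A *price rule* is a continuous function $\pi(p_0,p)$ on $\mathbb R^2$ that is nondecreasing in $p_0$ and lies between $p_0$ and $p$. It replaces the midpoint in the splitting game. The rule is *split-proof* if, for all $m$, all bounded priors on $\mathbb R$ and all $c$, a single holder has an optimal strategy with equal bids.

**Theorem 4.** *A price rule is split-proof if and only if $\pi(p_0,p)=p$ for all $p_0$ and $p$. For a single holder, this rule has the efficiency guarantee $R_1$ for every $m$.*

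*Proof.* Against a common bid $p$, $N_0$ pays at least $p$ to buy and receives at most $p$ to sell. She obtains this price by bidding $p$. So under every rule the best common bid earns $2m\Phi(\frac12)$.

Suppose $\pi(p_0,p)=p$. Bidding $v$ gives $N_0$ the largest possible gain $|v-p_i|$ on every unit at once. So each best response buys unit $i$ when $v>p_i$ and sells to its owner when $v<p_i$. If she sells with probability $g_i$, the unit earns the leader $2(p_i-c)(\frac12-g_i)\le2\Phi(\frac12)$. Thus the rule is split-proof. In equilibrium every $(p_i,g_i)$ is optimal at $\frac12$, so Theorem 2 applies unit by unit.

Conversely, fix $a<b$ and put $d=b-a$. Let $m=2$ and $c=(a+b)/2$, and let $v$ be $a-d$ or $b+d$ with equal probability. Then $\Phi(\frac12)=0$.

Against the bids $(a,b)$, $N_0$ gains at most $d$ by buying one unit and selling one. The high type gains at least $2d$ by buying both and loses by selling both. The reverse holds for the low type. By monotonicity, the high type pays $b+\pi(b,a)$ and the low type receives $a+\pi(a,b)$. The leader's expected utility is
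$$\tfrac12\big(\pi(b,a)-a\big)+\tfrac12\big(b-\pi(a,b)\big).$$
Both terms are nonnegative, so split-proofness forces both to vanish. ∎

Within this class of rules, a designer who prevents splitting must therefore give up the better guarantee of Theorem 3.

### 5.2 Integer Bids and the Discount

**Theorem 5.** *Let $v$ and $c$ take values in $\{1,\dots,H\}$, where $H\ge2$. Let $\widehat V_m$ be the optimal utility of a single holder who may split in Mechanism 1, under any fixed rule for choosing among the best responses of $N_0$. Then $|\widehat V_m-V_m|\le3m\sqrt H$.*

Appendix B contains the proof. Utilities have scale $mH$, and on this scale the error vanishes as the currency unit shrinks.

## 6 Conclusion

When one party controls the minority, the midpoint repurchase game with real bids decomposes into Texas shootouts at the shares $\alpha_1,\dots,\alpha_m$. This gives the optimal splitting attack for every bounded prior. For a single holder, the attack raises the worst-case fraction of one-round gains from trade from $0.5643\ldots$ to a limit of $0.7424\ldots$

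We have not determined $R_m$ exactly for finite $m\ge2$. It also remains open which price rule has the best guarantee under splitting, and what happens when several competing holders can each split.

## Appendix

### A. Proof of Lemma 5

Put $\beta=1-\rho/2$ and $\theta_1=\arctan2$. The definition of $\rho$ is equivalent to $\beta e^{-\theta_1}\sin\theta_1=\rho$. Hence also $\beta e^{-\theta_1}\cos\theta_1=\rho/2$.

**(1) An auxiliary function.** We construct a $C^1$ function $y\ge0$ on $[0,1]$ with
$$y'(x)+2\sqrt{y(x)}\ge\beta-x\qquad\text{and}\qquad y(x)\le\frac\rho2(1-x).\tag{8}$$
For $0\le\theta\le\theta_1$, let
$$\eta(\theta)=\beta e^{-\theta}\sin\theta,\qquad x(\theta)=\beta-\beta e^{-\theta}(\sin\theta+\cos\theta).$$
Then $dx/d\theta=2\eta$, and $x(\theta)$ increases from $0$ to $1-2\rho$. Define $y(x(\theta))=\eta(\theta)^2$. We get
$$y'(x(\theta))=\beta e^{-\theta}(\cos\theta-\sin\theta),$$
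so the first inequality in (8) is an equality on $[0,1-2\rho]$.

This derivative decreases to $-\rho/2$, and $y(1-2\rho)=\rho^2$. So $y$ is concave, and its tangent at $1-2\rho$ is $\frac\rho2(1-x)$. Extend $y$ along this tangent to $x=1$. The second inequality in (8) follows from concavity. On the linear part, the first reads $\sqrt{2\rho(1-x)}\ge1-x$, which holds because $1-x\le2\rho$.

**(2) Reduction to positive values.** Suppose the lemma's inequality holds whenever $v>0$ almost surely. For a general prior with $\gamma^+<1$, condition on $v>0$, and rescale $u$ and $g$ affinely from $[\gamma^+,1]$ to $[0,1]$. By Lemma 4, points optimal at $u>\gamma^+$ become optimal points for the conditional prior. Therefore
$$2\int_{\gamma^+}^1\ell(g(u))\,du\le(1-\gamma^+)\,\rho\,\ell(1)\le\rho\,\ell(1).$$
The bound is trivial if $\gamma^+=1$. By reflection, the range $u<\gamma^-$ contributes at most $\rho\,\ell(0)$. The range $[\gamma^-,\gamma^+]$ contributes nothing. Adding these bounds gives the inequality in general.

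So assume $v>0$. Since $1-\beta=\rho/2$, the inequality is equivalent to
$$\int_0^\beta\ell(g(u))\,du\ \le\ \int_\beta^1\big[\ell(1)-\ell(g(u))\big]\,du.\tag{9}$$
Let $(w^*,g^*)=(w(\beta),g(\beta))$. We show that $K=\frac\rho2w^*(1-g^*)$ lies between the two sides.

**(3) The right side is at least $K$.** For $u>\beta$ we have $w(u)\ge w^*$, so
$$\begin{aligned}\ell(1)-\ell(g(u))&\ge w(u)(1-g(u))=\Phi(u)+w(u)(1-u)\\&\ge w^*(u-g^*)+w^*(1-u)=w^*(1-g^*).\end{aligned}$$
Integrating over $(\beta,1)$ gives the claim.

**(4) The left side is at most $K$.** If $g^*=0$, the left side vanishes. Otherwise, for $0<x<g^*$ let $u_x=\sup\{u:g(u)\le x\}$. Lemma 4 gives $x\le u_x\le\beta$. By Fubini's theorem,
$$\int_0^\beta\ell(g(u))\,du=\int_0^{g^*}Q(x)(\beta-u_x)\,dx.\tag{10}$$
For $0<x<1$ define
$$P(x)=\inf_{x<u<1}\frac{\Phi(u)}{u-x}.$$
This function is finite and nondecreasing. Since $(Q(x),x)\in\Gamma$, we have $P\ge Q$. Taking $u=\beta$ gives $P(g^*)\le w^*$.

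We claim that for $x<g^*$ the infimum is attained at $u_x$. Let $(w^-,g^-)$ and $(w^+,g^+)$ be the left and right limits of $(w(u),g(u))$ at $u_x$. Both are optimal at $u_x$, because $\Gamma$ is closed and $\Phi$ is continuous. So $w^-$ and $w^+$ are subgradients of $\Phi$ at $u_x$, and
$$g^-\le x\le g^+<u_x,\qquad w^\pm=\frac{\Phi(u_x)}{u_x-g^\pm}.$$
Hence $k=\Phi(u_x)/(u_x-x)$ lies in $[w^-,w^+]$ and is also a subgradient. This gives $\Phi(u)\ge\Phi(u_x)+k(u-u_x)=k(u-x)$ for all $u$, which proves the claim.

Being monotone, $P$ is differentiable almost everywhere. Fix such a point $x<g^*$ and put $h=u_x-x>0$. Near $x$, the function $z\mapsto\Phi(u_x)/(u_x-z)$ lies above $P$, and it touches $P$ at $x$. So $P'(x)=P(x)/h$. Using $y/h+h\ge2\sqrt y$ and (8), we obtain at $x$
$$(yP)'=P\Big(y'+\frac yh\Big)\ge P\big(y'+2\sqrt y-h\big)\ge P\,(\beta-u_x)\ge Q\,(\beta-u_x).$$
Since $y\ge0$ and the singular part of $dP$ is nonnegative, (10) is at most
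$$\int_0^{g^*}(yP)'\,dx\le y(g^*)P(g^*)\le K.$$
This proves (9).

**(5) Equality.** Let $Q(x(\theta))=e^{2\theta}$ for $0\le\theta\le\theta_1$, and let $Q=e^{2\theta_1}$ on $[1-2\rho,1]$. For $0<u<1$, every point of $\Gamma$ off the arc $(e^{2\theta},x(\theta))$ is strictly worse than an endpoint of the arc. Along the arc,
$$\frac{d}{d\theta}\Big[e^{2\theta}\big(u-x(\theta)\big)\Big]=2e^{2\theta}\big(u-\beta(1-e^{-\theta}\cos\theta)\big).$$
The function $\beta(1-e^{-\theta}\cos\theta)$ increases strictly from $0$ to $1-\rho$. So the optimal point is unique and continuous in $u$. It has $g(u)=1-2\rho$ for $u\ge1-\rho$, and $\beta-u_{x(\theta)}=\beta e^{-\theta}\cos\theta$ for $0<\theta<\theta_1$.

By (10), the left side of (9) equals
$$\int_0^{\theta_1}2\beta^2\sin\theta\cos\theta\,d\theta=\beta^2\sin^2\theta_1=\rho^2e^{2\theta_1}.$$
The right side equals $\frac\rho2\cdot2\rho\,e^{2\theta_1}$, which is the same. ∎

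### B. Proof of Theorem 5

Fix integer bids. In the real game, $N_0$ has a best response with $p_0=p_k$ for some $k$, in which she buys all tied units if $v\ge p_k$ and sells to all of them otherwise. In Mechanism 1 she makes the same trades by bidding $p_k$ or $p_k-1$ respectively, and she loses at most $1$ per unit. Conversely, any action in Mechanism 1 is available in the real game, where it gives her at least as much and gives the leader the same utility. Hence:

> (∗) A best response in Mechanism 1 is within $m$ of optimal for $N_0$ in the real game, and gives the leader the same utility there.

Now measure all values and prices relative to $c$. The leader's utility is then the net payment $T$, and that of $N_0$ is $qv-T$, where $q$ is her net purchase. Let $\varepsilon=1/\sqrt H$. Multiplying all bids by $1-\varepsilon$ multiplies every available payment by $1-\varepsilon$.

**(1) Upper bound.** Take any integer bids, with response $(q,T)$ in Mechanism 1. Let $(q',(1-\varepsilon)T')$ be a best response to the scaled bids in the real game. By (∗) and optimality,
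$$qv-T\ge q'v-T'-m,\qquad q'v-(1-\varepsilon)T'\ge qv-(1-\varepsilon)T.$$
Adding gives $T'\ge T-m/\varepsilon$. Hence $V_m\ge(1-\varepsilon)\widehat V_m-m/\varepsilon$.

**(2) Lower bound.** Take the optimal real bids of Theorem 1, with tariff $t$ and response $J$. In the original coordinates they lie in $[1,H]$, by Lemma 3. Scale them and round to the nearest integers, which gives legal bids. By (2), the new tariff is within $m/2$ of $(1-\varepsilon)t$.

Suppose $N_0$ now buys $j$ units in Mechanism 1. By (∗) and the optimality of $J$,
$$q_jv-(1-\varepsilon)t_j\ge q_Jv-(1-\varepsilon)t_J-2m,\qquad q_Jv-t_J\ge q_jv-t_j.$$
Adding gives $t_j\ge t_J-2m/\varepsilon$. The leader therefore obtains at least
$$(1-\varepsilon)t_j-\frac m2\ge(1-\varepsilon)t_J-\frac{2m}{\varepsilon}.$$
Hence $\widehat V_m\ge(1-\varepsilon)V_m-2m/\varepsilon$.

In both games $N_0$ secures a nonnegative utility by bidding her value, so $V_m$ and $\widehat V_m$ are at most $mH$. Therefore $|\widehat V_m-V_m|\le\varepsilon mH+2m/\varepsilon=3m\sqrt H$. ∎
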